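# Batch routing under Join the Shortest Queue: Resonance in the Many-Server Heavy-Traffic Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ servers in discrete time. One batch of exactly $N$ jobs arrives per slot and joins a shortest queue, and the total service rate is $N+N^{1-\alpha}$. The servers form finitely many classes. Their potential services are bounded and share one coefficient of variation, and their rates satisfy a mild Diophantine condition. For $\alpha>3/2$ we prove that the Wasserstein distance between the scaled total queue length and the classical exponential law is $\frac12N^{2-\alpha}+(\Gamma+o(1))N^{3/2-\alpha}$. For $\alpha=3/2$ we find the limit of the centered total queue length, which is not exponential. Both $\Gamma$ and this limit depend on the integer relations among the service rates. With two classes, $\Gamma$ takes one value at almost every speed ratio and a strictly smaller value at every rational ratio. With enough classes, vanishing perturbations of identical servers make $\Gamma$ arbitrarily large.

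## 1. Introduction

Under Join the Shortest Queue (JSQ), a dispatcher sends arriving work to a server that holds the fewest jobs. When the number of servers is fixed and the load tends to one, the scaled total queue length becomes exponential [7, 9]. This limit is insensitive to how capacity is divided among the servers. Only the total means and variances enter.

Hurtado-Lange and Maguluri [13] asked whether this behavior survives when the number of servers $N$ grows and the spare capacity is $N^{1-\alpha}$. In their model time is slotted, and all the arrivals of a slot go to one queue. They proved the exponential limit for identical servers and $\alpha>4$, with a rate of convergence. Zhou and Shroff [21] obtained the same range for unequal servers and more policies, again with a limit that sees only totals. If jobs are instead routed one at a time to identical exponential servers, the limit holds for all $\alpha>1$ [14]. Unequal servers under such routing are studied in [3, 16]. Table 1 lists the results closest to ours.

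**Table 1.** The exponential approximation under JSQ. Errors are in Wasserstein distance.

| Routing | Servers | Range | Result | Reference |
|---|---|---|---|---|
| Single jobs | Identical | $\alpha>1$ | Exponential limit | [14] |
| One batch per slot | Identical | $\alpha>4$ | Error $O(N^{4-\alpha}\log N)$ | [13] |
| One batch per slot | Unequal | $\alpha>4$ | Error at most $N^{4-\alpha+o(1)}$ | [21] |
| One batch of size $N$ | $K$ classes | $\alpha>3/2$ | Error up to $o(N^{3/2-\alpha})$ | This paper |
| One batch of size $N$ | $K$ classes | $\alpha=3/2$ | Non-exponential limit | This paper |

We determine how far the results of [13] can be improved in a family of examples with deterministic batches, finitely many server classes and a common coefficient of variation. In this family the exponent 4 can be lowered to 2. After subtracting $N^2/2$ from the total queue length, it can be lowered to $3/2$. Neither can be lowered further (Theorems 1 and 3).

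Our main finding is that insensitivity breaks down at order $N^{3/2}$, and that it breaks down arithmetically. The coefficient $\Gamma$ of this term is the expected maximum of a sum of Brownian bridges over a subgroup of a torus. The subgroup is determined by the integer relations among the service rates, and every such relation lowers $\Gamma$ below its generic value (Theorem 2). Hence no formula that is continuous in the service distributions can give this term, even for $\alpha>4$.

The intuition is as follows. A server of rate $\mu_k$ finishes a batch about every $N/\mu_k$ slots, and it remembers its phase for about $N^2$ slots. Each class therefore asks for batches in a nearly periodic pattern. If the periods are incommensurate, the peaks of all the patterns eventually coincide, and the system holds enough work to cover their sum. An integer relation keeps the peaks apart.

Brownian bridges are known to describe queues fed by periodic or semi-periodic sources with a common period [1, 12]. There the phases are exogenous. Here they are moved by idling, and the main task is to control this feedback. Our limiting dynamics are a relative of the reflected stochastic heat equation of Nualart and Pardoux [17], whose invariant measure was identified by Zambotti [20]. Our use of Stein's method follows [10, 13]. We are not aware of earlier work on the arithmetic effect under JSQ.

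Section 2 gives the model and the main results, and Section 3 states a refined state space collapse. Section 4 uses Stein's method to reduce the problem to the queue length seen by unused service. Section 5 identifies the law of that quantity. The longer proofs are in the appendices.

### 1.1. Notation

We write $\mathbb T=\mathbb R/\mathbb Z$ and $L=\log N$. Statements are for large $N$, and the constants $C,c>0$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-r})$ for every $r$, uniformly in the indices involved. Polynomially many such events can be intersected.

For $f$ on $\mathbb Z_N$ we put $\nabla f(x)=f(x+1)-f(x)$, take norms with respect to counting measure, and set $f(x)=f(\lceil x\rceil)$ for real $x$. For a sequence $U$ we write $U[r,t)=\sum_{r\le\tau<t}U(\tau)$. The Wasserstein distance $d_W(X,X')$ is the supremum of $|\mathbb E\varphi(X)-\mathbb E\varphi(X')|$ over 1-Lipschitz $\varphi$.

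## 2. Model

Let $q_i(t)$ be the length of queue $i$ at the start of slot $t$. Put $q_\Sigma=\sum_iq_i$ and $m=\min_iq_i$. In slot $t$, a batch of $N$ jobs joins a shortest queue $i^*(t)$, with ties broken uniformly at random. Then
$$q_i(t+1)=q_i(t)+N\mathbb 1_{\{i=i^*(t)\}}-s_i(t)+u_i(t).$$
The potential services $s_i(t)$ are independent. The unused service $u_i(t)$ is the least nonnegative number that keeps $q_i(t+1)\ge0$. Let $\mathcal F_t$ be the history up to the start of slot $t$.

The servers form classes $\mathcal C_1,\dots,\mathcal C_K$, where $K$ is fixed and $|\mathcal C_k|=p_kN$. Within class $k$ the services have a common law with mean $\mu_k$. These data may depend on $N$. We fix $\alpha\ge3/2$ and assume the following.

**(A1)** $p_k\to p_k^*>0$ and $\mu_k\to\mu_k^*$. For constants $S,c_0,c_s>0$, the services take values in $\{0,\dots,S\}$, take each of the values $0$ and $1$ with probability at least $c_0$, and have variance $c_s^2\mu_k^2$.

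**(A2)** $\sum_kp_k\mu_k=1+N^{-\alpha}$.

**(A3)** There are a fixed subgroup $\mathcal L\subset\mathbb Z^K$ and a constant $c_1\in(0,1)$ such that $\langle\boldsymbol j,\boldsymbol\mu\rangle=0$ for $\boldsymbol j\in\mathcal L$, and $|\langle\boldsymbol j,\boldsymbol\mu\rangle|\ge N^{c_1-1}$ for all other $\boldsymbol j\in\mathbb Z^K$ with $|\boldsymbol j|\le N^{c_1}$.

This is the model of [13] with zero arrival variance, unequal rates, and the spare capacity placed on the service side. For example, laws on $\{0,1,2\}$ with $c_s^2=1/2$ realize all rates in a compact subset of $(2/3,4/3)$.

Condition (A3) holds if $\boldsymbol\mu$ is proportional to a fixed vector $\boldsymbol v$ whose nonzero values $|\langle\boldsymbol j,\boldsymbol v\rangle|$ are at least $c|\boldsymbol j|^{-C}$. This covers every algebraic $\boldsymbol v$, including the rational ones, and almost every $\boldsymbol v$. In that case $\mathcal L$ is the set of integer relations of $\boldsymbol v$.

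Let $B_1,\dots,B_K$ be independent copies of a standard Brownian bridge minus its integral. Each is a stationary process on $\mathbb T$. Define
$$\mathbb G=\{\boldsymbol\theta\in\mathbb T^K:\langle\boldsymbol j,\boldsymbol\theta\rangle=0\text{ in }\mathbb T\text{ for all }\boldsymbol j\in\mathcal L\},$$
$$\Psi=\max_{\boldsymbol\theta\in\mathbb G}\sum_k\sqrt{p_k^*}\,B_k(\theta_k),\qquad\Gamma=\mathbb E\Psi.$$
The group $\mathbb G$ contains the line $\mathbb R\boldsymbol\mu$, so every coordinate is uniform under its Haar measure.

Let $\sigma^2=c_s^2\sum_kp_k\mu_k^2$ be the average service variance, and let $\sigma_*^2$ be its limit. Let $\bar q_\Sigma$ be the total queue length under any stationary distribution.

**Theorem 1.** *Assume (A1)–(A3), and let $\Upsilon$ be exponential with mean $\sigma_*^2/2$.*

*(i) If $\alpha>3/2$, then $N^{-\alpha}(\bar q_\Sigma-N^2/2)\Rightarrow\Upsilon$ and*
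$$\mathbb E\bar q_\Sigma=\frac{\sigma^2}2N^\alpha+\frac{N^2}2+(\Gamma+o(1))N^{3/2}.$$

*(ii) If $\alpha=3/2$, then $N^{-3/2}(\bar q_\Sigma-N^2/2)\Rightarrow\Upsilon+\widetilde\Psi$. Here $\widetilde\Psi$ is independent of $\Upsilon$ and has law proportional to $e^{-2x/\sigma_*^2}\,\mathbb P[\Psi\in dx]$.*

The next theorem describes how these limits depend on the rates.

**Theorem 2.** *The variable $\Psi$ is nonnegative and not constant. Moreover,*
$$\Gamma\le\Gamma_{\max}:=\sqrt{\pi/8}\,\sum_k\sqrt{p_k^*},$$
*with equality if and only if $\mathcal L=\{0\}$. If $K=2$ and $\mu_1/\mu_2=a_1/a_2$ in lowest terms, then*
$$0<\Gamma_{\max}-\Gamma\le\max(a_1,a_2)^{-1/2}.$$

*Proof.* Averaging over $\mathbb G$ gives $\Psi\ge0$. Taking $\boldsymbol\theta=\boldsymbol0$ shows that $\Psi$ is unbounded.

We have $\mathbb E\max B_k=\sqrt{\pi/8}$. The maximizers of the $B_k$ are almost surely unique, and they form a uniform point of $\mathbb T^K$. The inequality $\Psi\le\sum_k\sqrt{p_k^*}\max B_k$ is strict unless this point lies in $\mathbb G$. If $\mathcal L\neq\{0\}$, then $\mathbb G$ is a null set.

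For the last bound, let $\theta_1$ maximize $B_1$. The admissible $\theta_2$ form a shifted grid of mesh $1/a_1$ that is independent of $B_2$. Kac's identity [15] gives $\mathbb E\max_{0\le j\le a}Z_j=\sum_{j=1}^a\mathbb EZ_j^+/j$ for a walk from 0 with exchangeable increments. So the expected maximum of $B_2$ on the grid is
$$\frac1{a_1\sqrt{2\pi}}\sum_{j=1}^{a_1}\sqrt{\frac{a_1-j}j}\ \ge\ \frac1{\sqrt{2\pi}}\int_{1/a_1}^1\sqrt{\frac{1-x}x}\,dx\ \ge\ \sqrt{\frac\pi8}-\frac1{\sqrt{a_1}}.$$
The same argument applies with the classes exchanged. ∎

Thus no centering gives the limit $\Upsilon$ at $\alpha=3/2$. Given $\sigma_*$, the limit in Theorem 1(ii) determines the law of $\Psi$. So it also distinguishes rational from generic speed ratios.

**Example.** Fix $\gamma\in(0,1)$. Take $K$ classes with $p_k^*=1/K$ and $\mu_k$ proportional to $1+2^{k/K}N^{-\gamma}$. Let $0<|\boldsymbol j|\le N^{c_1}$ with $c_1$ small. If $\sum_kj_k\neq0$, then $|\langle\boldsymbol j,\boldsymbol\mu\rangle|\ge c$. Otherwise $|\langle\boldsymbol j,\boldsymbol\mu\rangle|\ge cN^{-\gamma}|\boldsymbol j|^{1-K}$ by Liouville's inequality. So (A3) holds with $\mathcal L=\{0\}$, and $\Gamma=\sqrt{\pi K/8}$. Identical servers have $\Gamma=\sqrt{\pi/8}$. A perturbation of order $N^{-\gamma}$ therefore multiplies $\Gamma$ by $\sqrt K$.

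We will use the following standard facts throughout. Put $U_k=\sum_{i\in\mathcal C_k}u_i$ and $U=\sum_kU_k$.

**Lemma 1.** *A stationary distribution exists. Under each one, $q_\Sigma\le N^{\alpha+4}$ w.o.p., every moment of $q_\Sigma$ is polynomially bounded in $N$, and $\mathbb EU=N^{1-\alpha}$.*

*Proof.* By (A2), the drift of $\|\boldsymbol q\|_2^2$ is at most
$$2\Big(Nm-\sum_k\mu_k\sum_{i\in\mathcal C_k}q_i\Big)+CN^2\le-c_0N^{-\alpha}\|\boldsymbol q\|_2+CN^2.$$
So $\|\boldsymbol q\|_2$ has drift at most $-cN^{-\alpha}$ above the level $CN^{\alpha+2}$, and its jumps are at most $CN$. Foster's criterion gives existence. Hajek's drift bound [11] gives $\mathbb P[\|\boldsymbol q\|_2>x]\le N^Ce^{-cx/N^{\alpha+2}}$. The last claim follows because $q_\Sigma$ has zero mean drift. ∎

From now on the process is stationary and indexed by $t\in\mathbb Z$. By Lemma 1, complements of w.o.p. events contribute negligibly to all the expectations below.

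## 3. State Space Collapse

Arrivals do not change the queue lengths modulo $N$, so we describe the state through these residues. Let $\psi(y)=\frac{y\bmod N}N-\frac{N-1}{2N}$. For integer $x$ define
$$h_k(t,x)=\sum_{i\in\mathcal C_k}\psi(q_i(t)-x),\qquad Y(t)=\frac{q_\Sigma(t)}N-\frac{N-1}2,\qquad G(t,x)=\sum_i\Big\lfloor\frac{q_i(t)-x}N\Big\rfloor.$$
The function $h_k(t)$ has mean zero on $\mathbb Z_N$, and
$$\nabla h_k(t,x)=\#\{i\in\mathcal C_k:q_i(t)\equiv x\}-p_k,\qquad G(t,x)+x=Y(t)-\sum_kh_k(t,x).\tag{1}$$
Set
$$\kappa=\frac{c_1}{100K},\qquad\Delta=N^{1/2-\kappa}L^3,\qquad w=N^\kappa.$$
Call a time $t$ *flat* if $\|h_k(t)\|_\infty\le N^{4/5}$ for all $k$.

**Proposition 1.** *For each $t$, the following hold w.o.p.*

*(i) The time $t$ is flat.*

*(ii) $Y(t)-\sum_kh_k(t,N\theta_k)\ge-\Delta$ for all $\boldsymbol\theta\in\mathbb G$. Hence, by averaging, $Y(t)\ge-\Delta$.*

*(iii) If $m(t)<S$, then $G(t,-S)\le Cw$, and hence $0\le Y(t)-\sum_kh_k(t,0)\le Cw$.*

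Unused service requires $m(t)<S$. So on the scale $\sqrt N$, the state stays in a convex cone determined by $\mathbb G$, and service is wasted only at the boundary of the cone. The next result gives the direction in which this waste pushes the state.

**Proposition 2.** *Let $\omega_k=p_k\mu_k^2/\sum_lp_l\mu_l^2$. Then $\mathbb E|U_k-\omega_kU|=o(\mathbb EU)$.*

The proofs are in Appendices A and B. By (A1), $\omega_k$ is also the share of class $k$ in the total service variance. This is why the limit is explicit.

## 4. Proof of Theorem 1 using Stein's method

We prove Theorem 1 together with the exact rate of convergence.

**Theorem 3.** *Assume (A1)–(A3) and $\alpha>3/2$. Let $\Upsilon_N$ be exponential with mean $\sigma^2/2$. Then*
$$d_W\big(N^{-\alpha}\bar q_\Sigma,\Upsilon_N\big)=\tfrac12N^{2-\alpha}+(\Gamma+o(1))N^{3/2-\alpha},$$
$$d_W\big(N^{-\alpha}(\bar q_\Sigma-N^2/2),\Upsilon_N\big)=(\Gamma+o(1))N^{3/2-\alpha}.$$

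Put $X=Y/\sqrt N$, $\beta=N^{3/2-\alpha}$ and $b=2\beta/\sigma^2$. In one slot, $X$ increases by $\zeta+N^{-3/2}U$, where $\zeta=N^{-3/2}(N-\sum_is_i)$ is independent of $X$. Let $R$ be the value of $X$ seen by a unit of unused service:
$$\mathbb E\varphi(R)=\frac1{\mathbb EU}\,\mathbb E\Big[U\int_0^1\varphi\big(X+\zeta+vN^{-3/2}U\big)\,dv\Big].$$

**Lemma 2.** *Let $\mathcal E$ be exponential with rate $b$ and independent of $R$.*

*(a) $d_W(X,R+\mathcal E)\le C/N$.*

*(b) $\mathbb P[X\le y]\le C\beta y$ for all $y\ge1$.*

*(c) For $\varphi\in C_c^\infty(\mathbb R)$, we have $b^{-1}\mathbb E\varphi(X)=\mathbb E\int_0^\infty\varphi(R+v)e^{-bv}dv+O(1/N)$.*

*Proof.* We have $\mathbb E\zeta=-\beta N^{-2}$, $\operatorname{Var}\zeta=\sigma^2N^{-2}$, $\mathbb E|\zeta|^3\le CN^{-3}$ and $|\zeta|\le1$. Also $N^{-3/2}\mathbb EU=\beta N^{-2}$. Let $g'$ and $g''$ be bounded. An antiderivative of $g$, evaluated at $X$, has zero mean drift. Taylor's theorem then gives
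$$\big|\mathbb E[bg(X)-g'(X)]-b\,\mathbb Eg(R)\big|\le\frac CN\,\mathbb E\sup_{|v|\le1}|g''(X+v)|+\frac{C\beta^2}{N^2}\|g'\|_\infty.\tag{2}$$

For (a), let $\varphi$ be smooth and 1-Lipschitz, and take $g(x)=\int_0^\infty\varphi(x+v)e^{-bv}dv$. Then $bg-g'=\varphi$, $bg(x)=\mathbb E\varphi(x+\mathcal E)$, $|g'|\le1/b$ and $|g''|\le2$.

For (b), take $g(x)=1/(1+e^{x/y})$. Here $g'<0$ and $|g''(x+v)|\le C|g'(x)|$ for $|v|\le1$, so (2) gives $\mathbb E|g'(X)|\le C\beta$. Now use that $|g'|\ge c/y$ on $[-y,y]$, and that $X\ge-1$ w.o.p. by Proposition 1.

For (c), define $g$ as in (a). Now $g'$ and $g''$ are bounded uniformly in $N$, and they vanish to the right of the support of $\varphi$. By (b), the right side of (2) is $O(\beta/N)$. ∎

**Proposition 3.** *We have $\mathbb ER^2\le C$. Moreover, $R\Rightarrow\Psi$ if $\alpha>3/2$, and $R\Rightarrow\widetilde\Psi$ if $\alpha=3/2$.*

We prove this in Section 5.

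*Proof of Theorems 1 and 3.* Note that
$$N^{-\alpha}(q_\Sigma-N^2/2)=\beta\big(X-\tfrac12N^{-1/2}\big),$$
and that $\beta\mathcal E$ has the law of $\Upsilon_N$. Theorem 1 follows from Lemma 2(a) and Proposition 3.

For Theorem 3, use $\mathbb EZ\le d_W(\Upsilon_N+Z,\Upsilon_N)\le\mathbb E|Z|$. Apply it with $Z=\beta(R-\frac12N^{-1/2})$, and with this variable plus $\frac12N^{2-\alpha}$. The two bounds agree up to $o(\beta)$, because $\mathbb ER\to\Gamma$ and $\mathbb ER^-\to0$. ∎

## 5. Proof of Proposition 3 using reflected diffusions

We compare the first $J$ Fourier modes of the state with a reflected diffusion. Stars denote limits as $N\to\infty$. In particular, $b_*=0$ if $\alpha>3/2$ and $b_*=2/\sigma_*^2$ if $\alpha=3/2$.

Let $\mathcal H$ be the space of $\xi=(x,H_1,\dots,H_K)$, where $x\in\mathbb R$ and each $H_k$ is a real trigonometric polynomial on $\mathbb T$ of mean zero and degree at most $J$. Give it the norm
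$$|\xi|^2=x^2+\sum_k\|H_k\|_{L^2(\mathbb T)}^2/\omega_k^*.$$
With $\mathsf d(v)=\sum_{0<|l|\le J}e^{2\pi\mathrm ilv}$, put $\boldsymbol n_{\boldsymbol\theta}=\big(1,(-\omega_k^*\mathsf d(\cdot-\theta_k))_k\big)$. Then $\langle\xi,\boldsymbol n_{\boldsymbol\theta}\rangle=x-\sum_kH_k(\theta_k)$. Let $\Phi(H)=\max_{\boldsymbol\theta\in\mathbb G}\sum_kH_k(\theta_k)\ge0$, and define the convex cone
$$\mathcal K=\{x\ge\Phi(H)\}=\{\xi:\langle\xi,\boldsymbol n_{\boldsymbol\theta}\rangle\ge0\text{ for all }\boldsymbol\theta\in\mathbb G\}.$$

Consider the diffusion in $\mathcal K$ with normal reflection, covariance $\sigma_*^2$ times the identity, and drift
$$\mathsf a(\xi)=\big(-\beta_*,\ (\tfrac12c_s^2\mu_k^{*2}H_k'')_k\big).$$
For a closed convex set with nonempty interior and a Lipschitz drift, the Skorokhod problem has a unique solution. The solution is continuous in the initial point and the driving path [4, 19].

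The drift $\mathsf a$ is $-\sigma_*^2/2$ times the gradient of the convex function $b_*x+\sum_k\|H_k'\|_{L^2}^2/(2p_k^*)$. So the corresponding Gibbs measure on $\mathcal K$ is reversible, and hence invariant. Up to a constant, it is
$$\nu_J(F)=\mathbb E\int_0^\infty F\big(\Phi(\widetilde H)+v,\widetilde H\big)e^{-b_*v}dv.\tag{3}$$
Here $\widetilde H$ has the law of the degree-$J$ Fourier sums of $(\sqrt{p_k^*}B_k)_k$, tilted by $e^{-b_*\Phi}$. These sums converge uniformly almost surely, and their expected sup norms are bounded in $J$.

Fix $\varphi\in C_c^\infty(\mathbb R)$ and an integer $T\ge1$. Start the diffusion at the projection of $\xi$ onto $\mathcal K$, and let $F(\xi)$ be the mean of $\varphi$ at its first coordinate at time $T$.

**Lemma 3.** *With constants independent of $J$ and $T$, the function $F$ is $CT^{-1/2}$-Lipschitz. If $b_*=0$, then $|F(\xi)|\le CT^{-1/2}e^{-c(x^+)^2/T}$ and $F$ is $C/T$-Lipschitz.*

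*Proof.* The projection is 1-Lipschitz and does not decrease $x$, so it suffices to work in $\mathcal K$. We use coupling by change of measure [2]. Run two copies from $\xi$ and $\xi'$ with the same noise. Give the second an extra drift of size $|\xi-\xi'|/T$ toward the first. Neither $\mathsf a$ nor the reflection increases their distance, so they meet by time $T$. Girsanov's theorem and Pinsker's inequality then bound the total variation distance between the two original laws at time $T$ by $|\xi-\xi'|/(\sigma_*\sqrt T)$.

If $b_*=0$, the first coordinate is nonnegative and equals a Brownian motion plus a nondecreasing process. It therefore dominates reflected Brownian motion, which gives the bound on $|F|$. The last claim follows by using each of the two bounds on half of $[0,T]$. ∎

Let $\Pi$ be the projection onto the frequencies $0<|l|\le J$ of $\mathbb Z_N$, with values viewed as trigonometric polynomials on $\mathbb R$. In a rotating frame, the state of the queues is
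$$\xi^N(t)=\Big(X(t),\ \big(\theta\mapsto N^{-1/2}\,\Pi h_k(t,N\theta-\mu_kt)\big)_k\Big).$$
Put $\hat h=N^{-1/2}\max_k\|h_k(0)\|_\infty$. The next two lemmas are proved in Appendix C.

**Lemma 4.** *We have $\mathbb ER^2\le C$, $\mathbb E\hat h\le C$, and $\mathbb E[\hat h;X(0)\le y]\le C\beta y$ for $y\ge1$.*

**Lemma 5.** $\displaystyle\lim_{J\to\infty}\limsup_{N\to\infty}\,b^{-1}\big|\mathbb E\varphi(X)-\mathbb EF(\xi^N(0))\big|=0.$

*Proof of Proposition 3.* By Lemma 4, pass to a subsequence along which $R\Rightarrow R_*$. Proposition 1 gives $R_*\ge0$. Write $\mathcal I\varphi(x)=\int_0^\infty\varphi(x+v)e^{-b_*v}dv$. Lemma 2(c) gives
$$b^{-1}\mathbb E\varphi(X)\to\mathbb E\,\mathcal I\varphi(R_*).\tag{4}$$
By Lemma 2(b), this extends to bounded continuous functions with Gaussian decay at $+\infty$. Parseval's identity gives $|\xi^N(0)-(X(0),0)|\le C\hat h$, uniformly in $J$.

Suppose first that $b_*>0$. Then $\mathbb E|X|\le C$ by Lemmas 2(a) and 4. By Lemma 3, both $b^{-1}\mathbb EF(\xi^N(0))$ and $\nu_J(F)$ equal $F(0)/b_*+O(T^{-1/2})+o(1)$.

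Now suppose that $b_*=0$. Then
$$b^{-1}\mathbb EF(\xi^N(0))\overset{(a)}=b^{-1}\mathbb EF(X,0)+O(T^{-1/3})\overset{(b)}=\int_0^\infty F(v,0)\,dv+O(T^{-1/3})+o(1).$$
For (a), use the Lipschitz constant $C/T$ and Lemma 4 on $\{X\le T^{2/3}\}$. On the complement, use the decay of $F$ and Lemma 2(b). Step (b) uses (4) and $\|F\|_\infty\mathbb ER_*\le CT^{-1/2}$. The same two steps applied to (3) give the same expression for $\nu_J(F)$.

In both cases, $\nu_J(F)=\mathbb E\,\mathcal I\varphi(\Phi(\widetilde H))$ by invariance. Let $N$, then $J$, then $T$ tend to infinity. Lemma 5 and (4) give
$$\mathbb E\,\mathcal I\varphi(R_*)=\frac{\mathbb E[e^{-b_*\Psi}\,\mathcal I\varphi(\Psi)]}{\mathbb Ee^{-b_*\Psi}}.$$
Every $g\in C_c^\infty$ equals $\mathcal I(b_*g-g')$, so this identifies the law of $R_*$. ∎

## 6. Conclusion and future work

Under (A1)–(A3), the mean total queue length depends only on totals up to an error of order $N^{3/2}$. At that order it depends on the integer relations among the service rates. At $\alpha=3/2$ these relations change the limit distribution itself.

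We have not treated random batch sizes, a growing number of classes, or $\alpha<3/2$. With unequal coefficients of variation we expect an obliquely reflected limit, whose stationary law need not be explicit.

## Appendix A. Proof of Proposition 1

Put $n=\lfloor N^{2-4\kappa}\rfloor$, $n_0=\lfloor N/(16S)\rfloor$ and $\eta=N^{-\kappa/2}$.

### A.1. Dynamics and noise

Let $\Sigma_j$ be a sum of $j$ class-$k$ services. Define $P_kf(x)=\mathbb Ef(x+\Sigma_1)$ and $\pi_j(x)=\mathbb P[\Sigma_j\equiv x]-1/N$. By (A1), the characteristic function of $\Sigma_1$ satisfies $|\phi(v)|\le e^{-cv^2}$ on $[-\pi,\pi]$. With $\gamma_j=(1+j)^{-1/2}e^{-cj/N^2}$, Fourier inversion gives
$$\|\pi_j\|_\infty+\|\pi_j\|_2^2\le C\gamma_j,\qquad\|\nabla\pi_j\|_\infty\le C/(1+j).$$
Also $\|\nabla\pi_j\|_1\le C(1+j)^{-1/2}$, because the service law has a fair Bernoulli component of weight $2c_0$. Hence
$$\|\nabla P_k^jf\|_\infty\le C\min\Big(\frac{\|f\|_1}j,\frac{\|f\|_\infty}{\sqrt j}\Big),\qquad\|P_k^jf\|_\infty\le Ce^{-cj/N^2}\|f\|_\infty,\tag{5}$$
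where the second bound is for $f$ of mean zero.

For $0\le l<S$, let $\upsilon_k(t,-l)=\#\{i\in\mathcal C_k:u_i(t)>l\}$, and let $\upsilon_k(t)$ vanish elsewhere on $\mathbb Z_N$. Its total mass is $U_k(t)$. Since $u_i(t)>0$ forces $q_i(t+1)=0$,
$$h_k(t+1)=P_kh_k(t)+\chi_k(t)+U_k(t)/N-\upsilon_k(t).$$
Here $\chi_k(t,x)=\sum_{i\in\mathcal C_k}\psi(q_i(t)-s_i(t)-x)-P_kh_k(t,x)$ is a martingale difference. Iterating gives, for $r\le t$,
$$\begin{aligned}h_k(t)&=P_k^{t-r}h_k(r)+M_k(r,t)+U_k[r,t)/N-z_k(r,t),\\Y(t)&=Y(r)-(t-r)N^{-\alpha}+M_0(r,t)+U[r,t)/N,\end{aligned}\tag{6}$$
where
$$M_k(r,t)=\sum_{\tau=r}^{t-1}P_k^{t-1-\tau}\chi_k(\tau),\qquad z_k(r,t)=\sum_{\tau=r}^{t-1}P_k^{t-1-\tau}\upsilon_k(\tau)\ge0,$$
and $M_0(r,t)=N^{-1}\sum_i(\mathbb Es_i[r,t)-s_i[r,t))$. Note that $\|z_k(r,t)\|_1=U_k[r,t)$.

Let $M_k'$ be $M_k$ with the non-flat slots deleted, and put
$$\mathcal N(r,d)=dN^{-\alpha}+\max_{r\le t\le r+d}\Big(|M_0(r,t)|+\sum_k\|M_k'(r,t)\|_\infty\Big).$$

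**Lemma 6.** *(a) W.o.p., $\|M_k(r,t)\|_\infty\le\sqrt NL^2$ and $\mathcal N(r,n)\le CN^{1/2-\kappa}L$.*

*(b) For fixed $\delta\in(0,1]$ and $p\ge1$, we have $\mathbb E[\mathcal N(r,\delta N^2)^p\mid\mathcal F_r]^{1/p}\le C_p\delta^{1/5}\sqrt N$.*

*Proof.* Let $j=t-1-\tau$. Raising $s_i(\tau)$ from $s$ to $s+1$ changes $P_k^j\chi_k(\tau,x)$ by $\pi_j(q_i(\tau)-s-x)$. By (1) and summation by parts, every $f$ satisfies
$$\sum_{i\in\mathcal C_k}f(q_i)^2\le\|f\|_2^2+2\|h_k\|_\infty\|f\|_\infty\|\nabla f\|_1.\tag{7}$$
By Hoeffding's lemma, slot $\tau$ therefore contributes a conditionally sub-Gaussian term with variance proxy $C\gamma_j(1+\|h_k(\tau)\|_\infty/\sqrt{1+j})$. Since $\|h_k\|_\infty\le N$, the variable $M_k(r,t,x)$ has proxy $CNL$. Likewise $M_k'(r,t,x)$ has proxy $C(\sqrt{t-r}+N^{4/5}L)$, and $M_0(r,t)$ has proxy $C(t-r)/N$. Union bounds give (a).

For (b), take $t\le t'$, and let $y$ be the distance between $x+\mu_kt$ and $x'+\mu_kt'$ modulo $N$. We have $|1-\phi(v)e^{-\mathrm iv\mu_k}|\le Cv^2$. By Parseval's identity,
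$$\sum_{j\ge0}\|\pi_j(\cdot-x)-\pi_{j+t'-t}(\cdot-x')\|_2^2\le\frac CN\sum_{v\ne0}\frac{\min(1,v^2y^2+v^4(t'-t)^2)}{v^2}\le C\big(y+\sqrt{t'-t}\big),$$
where $v$ runs over the multiples of $2\pi/N$ in $(-\pi,\pi]$. By (7), the difference $M_k'(r,t,x)-M_k'(r,t',x')$ has proxy $C(y+\sqrt{t'-t}+N^{4/5}L)$.

The index set has at most $2N^3$ points. In the sub-Gaussian metric, it is covered by $Cu^{-6}$ balls of radius $u\sqrt N$ for $N^{-0.09}\le u\le1$. Chaining from radius $\delta^{1/4}\sqrt N$ bounds the conditional $L^p$ norm of the maximum by
$$C_p\sqrt N\big(\delta^{1/4}\sqrt{\log(2/\delta)}+N^{-0.09}\sqrt L\big).$$
Doob's inequality handles $M_0$. ∎

### A.2. A maximum principle

For $\boldsymbol x\in\mathbb R^K$, put $D_j(t,\boldsymbol x)=Y(t)-\sum_kP_k^jh_k(t,x_k)$. If all times in $[r,t)$ are flat, then (6) gives
$$\Big|D_j(t,\boldsymbol x)-D_{j+t-r}(r,\boldsymbol x)-\sum_kP_k^jz_k(r,t,x_k)\Big|\le\mathcal N(r,t-r).\tag{8}$$

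Under (A1), the local limit theorem for $\Sigma_j$ has uniform error $O(1/j)$ [18, Chapter VII]. Together with Hoeffding's inequality, it puts $\Sigma_j$ within $Cj^{-1/2}\log j$ of a rounded normal variable in total variation. The classes share one coefficient of variation. So for a standard normal $Z$ and $j\ge n$,
$$D_j(t,\boldsymbol x)=\mathbb E_Z\,D_0\big(t,\boldsymbol x+(j+c_s\sqrt j\,Z)\boldsymbol\mu\big)+O(N^{2\kappa}L).\tag{9}$$

**Lemma 7.** *Let $r\le t$ and $A\ge0$. Suppose that for each $\tau\in[r,t)$ with $U(\tau)>0$ there is $r'\le r$ such that all times in $[r',\tau]$ are flat and*
$$G(\tau,-S)+1-D_{\tau+1-r'}(r',\boldsymbol0)+\mathcal N(r',\tau+1-r')\le A.$$
*Then $\|z_k(r,t)\|_\infty\le A$ for every $k$.*

*Proof.* We use induction on $\tau$. Wherever $\upsilon_k(\tau)$ vanishes, $z_k(r,\tau+1)$ is an average of values of $z_k(r,\tau)$. Any other point is $-l$ with $0\le l<S$, and then $U(\tau)>0$. At such a point,
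$$\begin{aligned}z_k(r,\tau+1,-l)&\overset{(a)}\le D_0(\tau+1,-l\boldsymbol1)-D_{\tau+1-r'}(r',-l\boldsymbol1)+\mathcal N(r',\tau+1-r')\\&\overset{(b)}\le G(\tau+1,-l)-D_{\tau+1-r'}(r',\boldsymbol0)+\mathcal N(r',\tau+1-r').\end{aligned}$$
Here (a) uses (8) and $z_k(r,\cdot)\le z_k(r',\cdot)$, and (b) uses (1) and $\nabla h_k\ge-p_k$. Finally, $G(\tau+1,-l)\le G(\tau,-S)+1$. ∎

### A.3. Few batches wait while a server is idle

Queue $i$ *crosses level $x$* in a slot if its service lowers $\lfloor(q_i-x)/N\rfloor$. So in each slot, $G(\cdot,x)$ changes by one minus the number of crossings. Call a time $r$ *smooth* if $\|\nabla P_k^{n_0}h_k(r)\|_\infty\le\eta$ for all $k$.

**Lemma 8.** *W.o.p., if $r$ is smooth, then the following hold for $r+n_0\le\tau\le t\le r+2n_0$ and $1\le x\le N/2$.*

*(a) The number of $i\in\mathcal C_k$ with $q_i(t)\bmod N\in[1,x)$ is $p_kx+O(\eta x+w)$.*

*(b) The number of class-$k$ crossings of level $x$ during $[\tau,t)$ is $p_k\mu_k(t-\tau)+O(\eta(t-\tau)+w)$.*

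*Proof.* Compare $q_i(t)$ with the free walk $q_i(r)-s_i[r,t)$. They agree modulo $N$ until queue $i$ has unused service. For the rest of the window, both then lie in $[-N/4,0]$ modulo $N$. So both counts can be computed from the free walks.

Given $\mathcal F_r$, each count is thus a sum of independent indicators. The expected number of class-$k$ walks at site $y$ at time $t$ is $p_k+\nabla P_k^{t-r}h_k(r,y)=p_k+O(\eta)$, which gives the means. For a count with mean $O(d)$, Bernstein's inequality bounds the deviation by $C(L\sqrt d+L^2)\le C(\eta d+w)$ w.o.p. ∎

Let $T_*=\lceil N^{\alpha+6}\rceil$. Let $\Omega$ be the event that, for all times in $[0,2T_*]$, the conclusions of Lemmas 6(a) and 8 hold together with
$$q_\Sigma(t)\le N^{\alpha+4},\qquad|s_i[r,t)-\mathbb Es_i[r,t)|\le L\sqrt{t-r},\qquad|M_0(r,t)|\le L\sqrt{(t-r)/N}.\tag{10}$$
Then $\Omega$ holds w.o.p.

**Lemma 9.** *On $\Omega$, let $T_*/3\le t\le2T_*$. Suppose that $t-2n_0$ is smooth, that all times in $[t-n,t]$ are flat, and that $m(t)<S$. Then $G(t,-S)\le Cw$.*

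*Proof.* Let $Q=G(t,1)$. We first show that for $x\ge1$ and $0\le j\le t$,
$$G(t-j,x)+x\le Q+C(\eta(j+x)+w),\qquad G(t,x)+x\ge Q-C(\eta x+w).\tag{11}$$
For $j\le n_0$ and $x\le N/2$, this is Lemma 8. Otherwise use (1). By (6) and (10), $Y(t-j)\le Y(t)+\eta j$. The terms $h_k$ are at most $N^{4/5}\le\eta(j+x)$ if $j\le n$, and at most $N\le\eta j$ if $j>n$.

Put $c_2=c_0/4$, and let
$$A=\max_{0\le j\le t}\big(m(t-j)-c_2j\big)\ge0$$
be attained at $j^*$. By (10), a queue that received no batch in $[0,t)$ is empty. If the last batch of queue $i$ came in slot $t-j$, then
$$q_i(t)\le\big(N+A+c_2j-c_0j+L\sqrt j\big)^+\le(N+A+w-c_2j)^+.\tag{12}$$
Hence $G(t,\lceil A+w\rceil)\le0$, and (11) gives $Q\le A+C(\eta A+w)$.

Suppose that $A>0$, and take $x=m(t-j^*)=A+c_2j^*$. Then $G(t-j^*,x)\ge0$, so (11) and the bound on $Q$ give
$$c_2j^*\le C(\eta(j^*+A)+w).$$
Also $A\le m(t-j^*)\le S(j^*+1)$, since $m(t)<S$. Therefore $j^*\le Cw$ and $A\le Cw$.

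By (12), every queue is now shorter than $2N-S$. Every queue of length at least $N-S$ received one of the last $Cw$ batches. The number of such queues is $G(t,-S)$. ∎

### A.4. The induction

We first record two facts.

*The orbit is dense.* Let $\rho=N^{-10\kappa}$. Every point of $\mathbb G$ is within $\rho$ of the segment $\{u\boldsymbol\mu:0\le u\le\rho N\}$. To see this, take a smooth bump $f\ge0$ of radius $\rho$ around the point, equal to 1 on the ball of half that radius. Its Haar average over $\mathbb G$ is $\sum_{\boldsymbol j\in\mathcal L}\hat f(\boldsymbol j)\ge c\rho^K$. We have $\sum|\hat f|\le C$, and the frequencies above $N^{c_1}$ contribute $O(1/N)$. By (A3), the average of $f$ over the segment differs from the Haar average by at most $CN^{-c_1}/\rho=o(\rho^K)$. It is therefore positive.

*The constraint holds on an arc.* On $\Omega$, for $0\le v\le N\le t\le 2T_*$,
$$D_0(t,-v\boldsymbol\mu)\ge-C(L\sqrt v+1).\tag{13}$$
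Indeed, let $j=\lfloor v-L\sqrt v/c_0\rfloor^+$. By (10), $s_i[t-j,t)\le\mu_kv$ for $i\in\mathcal C_k$. So $\lfloor(q_i(t)+\mu_kv)/N\rfloor$ is at least the number of batches sent to $i$ during $[t-j,t)$. Consequently
$$D_0(t,-v\boldsymbol\mu)=\sum_k\sum_{i\in\mathcal C_k}\Big\lfloor\frac{q_i(t)+\mu_kv}N\Big\rfloor-\sum_kp_k\lfloor\mu_kv\rfloor\ge j-(1+N^{-\alpha})v.$$

*Proof of Proposition 1.* We work on $\Omega$. By (6) and (10), $U[0,T_*)\le2T_*N^{-1/2}$. Let $t_0$ minimize $U[0,t)-3tN^{-1/2}$ over $[0,T_*]$. Then $t_0\ge T_*/3$ and
$$U[t_0-j,t_0)\le3jN^{-1/2}\qquad(0\le j\le t_0).\tag{14}$$
We prove by induction on $t\in[t_0,2T_*]$ that
$$\|z_k(t_0\vee(t-n),t)\|_\infty\le\Delta\quad\text{for all }k.\tag{15}$$
This is trivial at $t_0$. Assume that it holds up to time $t$.

**Step 1: every $r\in[t_0-3n,t]$ is flat.** Let $d=\lceil N^2L^2\rceil$. By (14) and (15),
$$U[r-d,r)\le CN^{3/2}L^2+(d/n+1)KN\Delta=o(N^{3/2+4\kappa}).$$
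Then (5), (6) and Lemma 6(a) give $\|h_k(r)\|_1\le N^{3/2+4\kappa}$. Since $\nabla h_k\ge-1$, we have $\|h_k\|_\infty^2\le2\|h_k\|_1$, so $r$ is flat. By (5) we also obtain
$$\|\nabla P_k^nh_k(r)\|_\infty\le CN^{8\kappa-1/2}.\tag{16}$$

**Step 2: $D_n(r,\boldsymbol x)\ge-C\Delta/L$ for $r\in[t_0-2n,t]$ and $\boldsymbol x\in N\mathbb G$.** By density of the orbit, there is an integer $j\in[0,n]$ such that $\boldsymbol x'=-(n+j+L\sqrt n)\boldsymbol\mu$ is within $CN^{1-10\kappa}$ of $\boldsymbol x$ modulo $N$. Then
$$D_n(r,\boldsymbol x)\overset{(a)}\ge D_n(r,\boldsymbol x')-CN^{1/2-2\kappa}\overset{(b)}\ge D_{n+j}(r-j,\boldsymbol x')-CN^{1/2-\kappa}L\overset{(c)}\ge-C\Delta/L.$$
Here (a) uses (16), and (b) uses (8) and $z_k\ge0$. For (c), apply (9), and then (13) with $v=L\sqrt n-c_s\sqrt{n+j}\,Z$. This $v$ lies in $[0,2L\sqrt n]$ except with probability $e^{-cL^2}$, and $D_0\ge-CN$ always.

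**Step 3: every $r\in[t_0-2n_0,t]$ is smooth.** Apply $\nabla P_k^{n_0}$ to (6) on $[r-n,r]$. The initial term is bounded by (16). By (5) and (15), the noise and the slots from $t_0$ onward contribute at most $C\Delta/\sqrt N$. A slot $\tau<t_0$ contributes at most
$$\frac{CU(\tau)}{n_0+r-1-\tau}\le\frac{CU(\tau)}{t_0-\tau}.$$
By (14), these terms sum to at most $CLN^{-1/2}$. The total is less than $\eta$.

**Step 4: (15) holds at $t+1$.** By Steps 1 and 3, Lemma 9 applies at every $\tau\in[t_0,t]$ with $m(\tau)<S$. Use Lemma 7 with $r'=\tau+1-n$. By Step 2 and Lemma 6(a), we may take $A=Cw+C\Delta/L\le\Delta$. This completes the induction.

The conclusions of Steps 1–3 and Lemma 9 thus hold on $\Omega$ at the deterministic time $2T_*$. By stationarity, they hold w.o.p. at any given time. This proves (i) and (iii).

Step 2 and (8) give $D_0(t,\cdot)\ge-C\Delta/L$ on $N\mathbb G$ w.o.p., which proves (ii). ∎

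We need one more consequence. Combine the last bound at time $t-n$ with (9) and (8). This gives, w.o.p., $D_j(t,\cdot)\ge-\Delta$ on $N\mathbb G$ for every $j\ge0$. Now use Lemma 7 with $r'=r$, together with (6). W.o.p., for $r\le t\le r+N^2$,
$$U[r,t)/N+\|h_k(t)-P_k^{t-r}h_k(r)\|_\infty\le C\big(\Delta+\mathcal N(r,t-r)\big).\tag{17}$$

## Appendix B. Proof of Proposition 2

Let $I_k(t)$ be the number of empty class-$k$ queues, and let $I=\sum_kI_k$. By Appendix A, w.o.p. all times in any window of polynomial length are smooth. So Lemma 8(b) extends to intervals of polynomial length, by splitting them.

**Step 1: the classes of the empty queues.** We show that w.o.p.
$$|I_k(t)-p_k\mu_kI(t)|\le C(\eta L^2I(t)+w).\tag{18}$$
Let $e_k(\tau)$ count the class-$k$ queues that become empty in slot $\tau$, and let $e_\Sigma=\sum_ke_k$. Consider an interval $[r,t)$ on which $I>0$. All its batches go to empty queues. So at most $G(r,-S)\le Cw$ of its crossings of level 1 fail to empty a queue. Lemma 8 gives
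$$e_k[r,t)=p_k\mu_k(t-r)+O(\eta(t-r)+w),\qquad I(t)-I(r)=O(\eta(t-r)+w).\tag{19}$$

We may assume that $I(t)\ge C'w$ for a large constant $C'$. Let $d=\lceil L^2I(t)\rceil$. At most $Cw$ queues become empty in one slot. So by (19) and backward induction, $I$ stays in $[I(t)/2,2I(t)]$ on $[t-d,t]$. On this interval, $\Xi=I_k-p_k\mu_kI$ satisfies
$$\Xi(\tau+1)=\Big(1-\frac1{I(\tau)}\Big)\Xi(\tau)+\big(e_k(\tau)-p_k\mu_ke_\Sigma(\tau)\big)-\Big(\mathbb 1_{\{i^*(\tau)\in\mathcal C_k\}}-\frac{I_k(\tau)}{I(\tau)}\Big).$$
Because ties are broken uniformly, the last term is a bounded martingale difference. We set it to zero when $I=0$.

Solve the recursion from $t-d$. The initial value is damped by a factor $e^{-L^2/2}$. The remaining terms carry monotone weights in $[0,1]$. Summation by parts, (19) and Azuma's inequality bound their sum by $C(\eta d+w+L\sqrt d)\le C(\eta d+w)$. This proves (18).

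By Lemma 8(a), at most $Cw$ queues have length in $[1,S)$. Hoeffding's inequality then gives $U_k=\mu_kI_k+O(\eta I+w)$ w.o.p. Since $U=I=0$ when $m\ge S$, (18) yields
$$\mathbb E|U_k-\omega_kU|\le C\eta L^2\,\mathbb EI+Cw\,\mathbb P[m<S]+O(N^{-\alpha}).\tag{20}$$

**Step 2: the event $m<S$ is rare.** Let $r=t-n_0$, and let $W$ be the number of crossings of level 1 during $[r,t)$. As in Lemma 8, given $\mathcal F_r$ it is a sum of independent indicators. Let $f$, $\bar W$ and $v$ be its conditional mass function, mean and variance.

By (1), (16) and (17), w.o.p. at least $c\sqrt N$ class-1 residues at time $r$ are within $\sqrt N$ of $\mu_1n_0$. By the central limit theorem, each of these queues crosses with probability in $[c,1-c]$. Hence $v\ge c\sqrt N$.

Tilt the law of $W$ by $e^{\lambda W}$, where $\lambda=N^{-1/5}$. The result is again a sum of independent indicators, with mean at least $\bar W+\lambda v/2$. Such a law is unimodal, with a mode within 1 of its mean [5]. So with $d=\lceil2w^2\rceil$,
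$$f(j)\le e^{\lambda d}f(j+d)\le2f(j+d)\qquad\text{for }j\le\bar W+\lambda v/4.$$
Larger values of $j$ have total mass at most $e^{-c\lambda^2v}\le e^{-cN^{1/10}}$, by Bernstein's inequality.

Now $G(t,1)=G(r,1)+n_0-W$ and $G(t,1)\ge-I(t)$. Also, w.o.p. $m(t)<S$ implies $G(t,1)\le w^2$. Up to terms smaller than every power of $N$, therefore,
$$\mathbb P[m<S]\le\mathbb P[G(t,1)\le w^2]\le2\,\mathbb P[G(t,1)\le-w^2]\le2\,\mathbb EI/w^2.$$
At most one empty queue receives a batch, so $\mathbb EI\le\mathbb EU/c_0+\mathbb P[m<S]$. It follows that $\mathbb EI\le C\,\mathbb EU$ and $\mathbb P[m<S]\le C\,\mathbb EU/w^2$. Substituting in (20) completes the proof. ∎

## Appendix C. Details of proofs in Section 5

### C.1. Proof of Lemma 4

Let $V_j=1+N^{-1/2}\mathcal N(-jN^2,N^2)$ and $V=\sum_{j=0}^Ne^{-cj}V_j$, with $c$ as in (5). Apply (17) to successive blocks of $N^2$ slots, and use (5). W.o.p.,
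$$\max_{0\le t\le N^2}\|h_k(t)\|_\infty\le C\sqrt N\,V,\qquad U[0,N^2)\le CN^{3/2}V.$$
Lemma 6(b) then gives $\mathbb E\hat h\le C$. By Proposition 1(iii), there is a constant $C_1$ such that w.o.p. $|X(t)|\le C_1V$ at every $t\in[0,N^2)$ with $U(t)>0$.

For $y\ge1$, let $E_y=\{\min_{0\le t<N^2}X(t)\le y+C_1V\}$. If $j$ maximizes $e^{-cj/2}V_j$, then $V\le Ce^{-cj/2}V_j$. On $E_y$, equation (6) then gives
$$X(-jN^2)\le W_j:=y+C\sum_{l\le j}V_l.$$
By Lemma 6(b), on the event $X(-jN^2)=x$ we have
$$\mathbb E\big[V_j^3\mathbb 1_{\{x\le W_j\}}\mid\mathcal F_{-jN^2}\big]\le C\min\big(1,(y+j)^2/(x^+)^2\big).$$
By Lemma 2(b), the right side has mean at most $C\beta(y+j)$. Hence
$$\mathbb E[V^3;E_y]\le C\sum_je^{-3cj/2}\beta(y+j)\le C\beta y.$$
This gives the bound on $\mathbb E[\hat h;X(0)\le y]$. Finally, by stationarity,
$$\mathbb ER^2\le C+\frac C{\beta N^{3/2}}\,\mathbb E\sum_{0\le t<N^2}U(t)X(t)^2\le C+\frac C\beta\,\mathbb E[V^3;E_1]\le C.\qquad∎$$

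### C.2. Proof of Lemma 5

**Step 1: localization.** By stationarity, $\mathbb E\varphi(X)=\mathbb E\varphi(X(TN^2))$. Let $\mathcal A=\{X(-N^2)\le y\}$ with $y$ large. Up to time $TN^2$, the increments of $X$ dominate those of a random walk that is independent of $\mathcal F_{-N^2}$ and has bounded second moment. Also $|F(\xi)|\le C_Te^{-c(x^+)^2/T}$, because reflection only raises the first coordinate. So $\mathcal A^c$ contributes at most
$$C_T\,\mathbb E[X^{-2};X>y]\le C_T\beta/y$$
to either expectation, uniformly in $J$.

Lemmas 2 and 4 give $c\beta\le\mathbb P[\mathcal A]\le C\beta y$. It therefore suffices to compare the two expectations conditionally on $\mathcal A$, for fixed $y$. From now on we use this conditional law, which has the following properties.

- Events that hold w.o.p. still do so.
- $\mathbb EU(t)\le CN^{-1/2}$ and $\mathbb E|U_k(t)-\omega_k^*U(t)|=o(N^{-1/2})$, by Lemma 1 and Proposition 2.
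- The maxima of $|X|$ and $\|h_k\|_\infty/\sqrt N$ over $[-N^2,TN^2]$ are tight, by (6), (17) and Lemmas 4 and 6(b).

**Step 2: high frequencies.** Let $d=\lfloor N^2/(2J)\rfloor$. For $t\in[0,TN^2]$, choose $r\in d\mathbb Z$ with $d\le t-r\le2d$. The projection $\Pi$ has norm $O(\log J)$ for the sup norm. So (17) gives
$$\|h_k(t)-\Pi h_k(t)\|_\infty\le\|h_k(r)\|_\infty\sum_{|l|>J}e^{-cl^2/J}+C\log J\,\big(\Delta+\mathcal N(r,2d)\big).$$
There are $O(TJ)$ values of $r$. By Lemma 6(b) with $p=10$, the largest $\mathcal N(r,2d)$ has mean at most $C_TJ^{-1/10}\sqrt N$.

Together with Proposition 1, this gives a random $\varepsilon\ge0$ that tends to zero in probability as $N\to\infty$ and then $J\to\infty$, and such that for all $t\in[0,TN^2]$,
$$\langle\xi^N(t),\boldsymbol n_{\boldsymbol\theta}\rangle\ge-\varepsilon\ \text{ for all }\boldsymbol\theta\in\mathbb G,\qquad\langle\xi^N(t),\boldsymbol n_{t\boldsymbol\mu/N}\rangle\le\varepsilon\ \text{ if }U(t)>0.\tag{21}$$
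Now use the time $u=t/N^2$, and interpolate linearly. For fixed $J$, one-slot increments are $O(N^{-1/2})$. So (21) persists within slots after a negligible increase of $\varepsilon$.

**Step 3: low frequencies.** Fix $J$. Take Fourier coefficients in the one-slot equation for $h_k$. In the rotating frame, $P_k$ multiplies frequency $l$ by
$$1-2\pi^2l^2c_s^2\mu_k^2N^{-2}+O(N^{-3}).$$
Unused service adds $-N^{-3/2}U_k(t)\,\mathsf d(\cdot-\mu_kt/N)$, up to a relative error $O(1/N)$. Hence
$$\xi^N(u)=\xi^N(0)+\int_0^u\mathsf a(\xi^N)\,dv+Z^N(u)+\int_0^u\boldsymbol n\,d\ell+\mathcal R(u).$$
Here $\ell$ is $N^{-3/2}$ times the cumulative unused service, and $\boldsymbol n=\boldsymbol n_{t\boldsymbol\mu/N}$ during slot $t$. The process $Z^N$ interpolates a martingale. By Step 1, $\ell(T)$ is tight, and the total variation $|\mathcal R|$ on $[0,T]$ tends to zero in probability.

Pair a martingale increment with a vector $(x,H)\in\mathcal H$. To leading order, the result is
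$$-N^{-3/2}\sum_k\sum_{i\in\mathcal C_k}(s_i-\mu_k)\Big(x-\frac1{\omega_k^*}H_k\Big(\frac{q_i+\mu_kt}N\Big)\Big).$$
By flatness, the residues in each class are asymptotically uniform. Since $p_k^*c_s^2\mu_k^{*2}=\sigma_*^2\omega_k^*$, the conditional variance is $N^{-2}(\sigma_*^2|(x,H)|^2+o(1))$. The martingale central limit theorem [8, Theorem 7.1.4] shows that $Z^N$ converges to $\sigma_*$ times a standard Brownian motion in $\mathcal H$. This limit is independent of any subsequential limit of $\xi^N(0)$.

**Step 4: comparison.** Let $\xi'$ solve the Skorokhod problem in $\mathcal K$ with drift $\mathsf a$ and driving path $Z^N$, started at the projection of $\xi^N(0)$. Let $x'$ be its first coordinate. By Step 3 and continuity of the Skorokhod map,
$$\mathbb E\varphi(x'(T))-\mathbb EF(\xi^N(0))\to0.$$

The reflection term of $\xi'$ is $\int\boldsymbol n'\,d\ell'$, where $\boldsymbol n'$ is a convex combination of vectors $\boldsymbol n_{\boldsymbol\theta}$ that are orthogonal to $\xi'$. By (21), $|\xi^N(0)-\xi'(0)|\le\varepsilon$, and
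$$\langle\xi^N-\xi',\boldsymbol n\rangle\,d\ell\le\varepsilon\,d\ell,\qquad-\langle\xi^N-\xi',\boldsymbol n'\rangle\,d\ell'\le\varepsilon\,d\ell'.$$
The difference $\xi^N-\xi'$ has bounded variation, and $\mathsf a$ is dissipative. So $\rho=\sup_{u\le T}|\xi^N-\xi'|$ satisfies
$$\rho^2\le\varepsilon^2+2\varepsilon\big(\ell(T)+\ell'(T)\big)+2\rho|\mathcal R|.$$
Comparing first coordinates gives $\ell'(T)\le\ell(T)+2\rho+|\mathcal R|$. Therefore
$$\rho\le C\big(\varepsilon+\sqrt{\varepsilon\,\ell(T)}+|\mathcal R|\big).$$
This tends to zero in probability as $N\to\infty$ and then $J\to\infty$. Since $\varphi$ is bounded and Lipschitz, the lemma follows. ∎
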